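# Fisher's Discriminant Is Optimal among Nonlinear Embeddings at Every Chernoff Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dimensionality reduction for deciding whether two points come from the same class. For Gaussian pairs, Bar-Hillel and Weinshall showed that the Fisher Linear Discriminant (FLD) has the largest expected margin among linear projections. We prove that FLD remains optimal when the projection is replaced by an arbitrary measurable embedding of the same dimension, scored by an inner product with arbitrary pointwise biases, and the margin is replaced by the Chernoff functional of any order in $(0,1)$. No eigenvalue gap is needed, and FLD scores are the only maximizers up to a constant. Consequently, no such embedding improves any point of the trade-off between the two error exponents. For the margin of dissimilar pairs, FLD is optimal even when the two points use different encoders. The proofs rest on a topological decomposition of a Gaussian into low-rank Gaussians.

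## 1. Introduction

Retrieval, verification and clustering systems commonly compare two items by mapping each to a short vector and taking a distance or an inner product. The map is learnt from pairs known to be similar. It may be a linear projection or a deep network (Chopra et al., 2005). It is natural to ask when the nonlinear map can do better with the same number of output coordinates.

Bar-Hillel and Weinshall (2007) defined coding similarity as the log-likelihood ratio between two hypotheses: the points share a class, or they are independent. Their Theorem 1, given with a proof sketch, states that for Gaussian pairs the linear projection with the largest expected margin is FLD. This margin is a weighted sum of the two Kullback–Leibler divergences between the hypotheses.

The linear problem is now well understood. Canonical correlation analysis (CCA) maximizes the mutual information between projections of a Gaussian pair (see Tsur et al., 2023). Optimal projections for separating two Gaussians have been studied under several divergences (Dwivedi et al., 2022; Chen & Kortje, 2024). Contrastive learning with linear encoders has been analyzed for Gaussians (Baptista et al., 2025) and for Gaussian mixtures (Bansal et al., 2025).

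Less is known about nonlinear encoders. With enough output coordinates, the optimal score is the full quadratic likelihood ratio (Gulati et al., 2026). Klindt et al. (2026) prove linear recovery for equally correlated latent coordinates and an embedding constrained to be Gaussian. The finite-dimensional guarantee of Han et al. (2026) for nonlinear CCA needs room for all correlated directions, and requires the weakest correlation to exceed the square of the strongest. A condition of this kind is natural for correlation criteria, since a quadratic function of a strong coordinate may be better correlated than a weak coordinate. These results do not identify the best embedding for the testing problem when informative directions must be discarded.

The main contribution of this paper is an exact answer to that question. Section 2 defines the scores and a family of criteria indexed by $\theta\in(0,1)$. Section 3 proves that FLD is optimal among all measurable shared embeddings, for every $\theta$, every output dimension and every nonnegative spectrum, and determines the equality cases. It also treats two unrelated encoders at the endpoint $\theta=0$. Section 4 deduces that FLD dominates in both error exponents at once, and recovers the theorem of Bar-Hillel and Weinshall as the linear case of the two endpoints.

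Our main tool combines the Borsuk–Ulam argument in Gromov's (2003) waist theorem with a discrete form of Eldan's (2013) stochastic localization. Gromov's method produces thin convex pieces (Klartag, 2017; Akopyan & Karasev, 2018). Klartag (2018) obtained Gaussian pieces for holomorphic maps. We obtain exactly Gaussian pieces for any continuous real constraint, which makes the divergences on each piece computable.

## 2. Similarity based on Nonlinear Embeddings

### 2.1. General definition

Let $P$ be the law of a similar pair $(x,y)\in\mathbb R^d\times\mathbb R^d$, with both marginals equal to $\mu$. Let $Q=\mu\otimes\mu$ be the law of an independent pair. We use the same letter for a law and its density, and fix $1\le k<d$.

A measurable map into $\mathbb R^k$ can be injective, so output dimension is a restriction only once the comparison rule is specified.

**Scores of dimension $k$:** Let $\mathcal T_k$ be the class of functions
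$$s(x,y)=\langle f(x),g(y)\rangle+a(x)+b(y),\tag{1}$$
where $f,g:\mathbb R^d\to\mathbb R^k$ and $a,b:\mathbb R^d\to\mathbb R$ are arbitrary Borel maps. Let $\mathcal S_k\subset\mathcal T_k$ be the class with a shared encoder, $f=g$. Scores that agree almost everywhere are identified.

The class $\mathcal S_k$ contains the inner product, the cosine similarity at any temperature, and every negative squared Mahalanobis distance, applied to any $k$ features.

**Chernoff functional:** For $\theta\in(0,1)$ write $t=1-\theta$, and set
$$J_\theta(s)=-\theta\log E_P\,e^{-ts}-t\log E_Q\,e^{\theta s}\ \in[-\infty,\infty).\tag{2}$$

Up to scaling, this is the variational functional of the Rényi divergence (Birrell et al., 2021). By Hölder's inequality, its maximum over all scores is $-\log\int P^\theta Q^t$, attained by the coding similarity $\ell=\log(P/Q)$. For $\theta=1/2$ it measures the exponential loss on a single pair: the minimum of $\alpha E_Pe^{-s/2}+(1-\alpha)E_Qe^{s/2}$ over constant shifts of $s$ is $2\sqrt{\alpha(1-\alpha)}\,e^{-J_{1/2}(s)}$, for $0<\alpha<1$.

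### 2.2. Gaussian pairs

Let $P$ be a nondegenerate centered Gaussian with marginal covariance $\Sigma_x$ and symmetric cross-covariance $\Sigma_{xy}\succeq0$. Denote the eigenvalues of $\Sigma_x^{-1}\Sigma_{xy}$ by
$$1>\rho_1\ge\dots\ge\rho_d\ge0 .$$
Positivity holds in the sampling model of Bar-Hillel and Weinshall, where $\Sigma_{xy}$ is the between-class scatter matrix. Their linear theorem also needs it: with eigenvalues $0.1$ and $-0.9$, the second direction is the better one.

In *canonical coordinates*, $\Sigma_x=I$ and $\Sigma_{xy}=D=\operatorname{diag}(\rho_i)$. With $B(\rho)=\rho/(1-\rho^2)$, put
$$\ell_k(x,y)=\sum_{i\le k}\Big[B(\rho_i)\Big(x_iy_i-\frac{\rho_i}{2}(x_i^2+y_i^2)\Big)-\frac12\log(1-\rho_i^2)\Big].\tag{3}$$
Then $\ell=\ell_d$, and $\ell_k\in\mathcal S_k$ is the coding similarity after FLD projection. We call $\ell_k$, for any choice of canonical coordinates, an *FLD score*. Applying (3) in the image space shows that the coding similarity after any linear projection to $\mathbb R^k$ also belongs to $\mathcal S_k$.

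Let $R$ be the law proportional to $P^\theta Q^t$. The variables $(x_i\pm y_i)/\sqrt2$ have variances $1\pm\rho_i$ under $P$ and $1$ under $Q$. Under $R$ they therefore have variances $(1\pm\rho_i)/(1\pm t\rho_i)$. It follows that $-\log\int P^\theta Q^t=\sum_iC_\theta(\rho_i)$, and that under $R$ the pairs $(x_i,y_i)$ are independent with correlations $r(\rho_i)$, where
$$C_\theta(\rho)=\frac12\log(1-t^2\rho^2)-\frac t2\log(1-\rho^2),\qquad r(\rho)=\frac{\theta\rho}{1-t\rho^2}.\tag{4}$$
The function $r$ is an increasing bijection of $[0,1)$. The contributions of one coordinate to $D_{kl}[P\|Q]$ and $D_{kl}[Q\|P]$ are, respectively,
$$\mathcal I(\rho)=-\frac12\log(1-\rho^2),\qquad \mathcal L(\rho)=\frac{\rho^2}{1-\rho^2}+\frac12\log(1-\rho^2).$$

## 3. The optimality of FLD among nonlinear embeddings

**Theorem 1.** *For every $\theta\in(0,1)$ and every $s\in\mathcal S_k$,*
$$J_\theta(s)\le\sum_{i\le k}C_\theta(\rho_i).\tag{5}$$
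*Equality holds if and only if $s$ is an FLD score plus a constant.*

FLD scores attain (5) by the computation in Section 2.2, and $J_\theta$ ignores additive constants. After two lemmas, we prove the bound and its equality cases when $\rho_1=\dots=\rho_k$, and then reduce the general case to this one.

We use two standard facts.

- **Gibbs' inequality.** If $h$ is $\nu$-integrable, then $\log E_\pi e^h\ge E_\nu h-D_{kl}[\nu\|\pi]$. If the two sides are finite and equal, then $d\nu/d\pi\propto e^h$.
- **Gebelein's inequality** (Gebelein, 1941, in its multivariate form). If a Gaussian pair has equal marginals and all its canonical correlations are at most $r$, then $E\,h(x)h(y)\le r\,E\,h(x)^2$ for every centered square-integrable $h$.

### 3.1. Gaussian localization

For $\Sigma\succeq0$ let $\Omega=\mathbb R^d\times\{S:0\preceq S\preceq\Sigma\}$. A *$k$-localization* of $N(0,\Sigma)$ is a probability measure $\lambda$ on $\Omega$ such that
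$$\int N(w,S)\,d\lambda(w,S)=N(0,\Sigma),\qquad \operatorname{rank}S\le k\quad\lambda\text{-a.s.}$$
Such a measure satisfies $\int w\,d\lambda=0$ and $\int|w|^2d\lambda\le\operatorname{tr}\Sigma$. Both defining conditions pass to weak limits, the first by characteristic functions. Hence the $k$-localizations form a weakly compact set.

**Lemma 1.** *For every continuous $\Phi:\Omega\to\mathbb R^k$ there is a $k$-localization under which $\Phi$ is almost surely constant.*

*Proof.* Using the map $(w,S)\mapsto(\Sigma^{1/2}w,\Sigma^{1/2}S\Sigma^{1/2})$, we may assume $\Sigma=I$. Let $M=\binom d{k+1}$, and let $L_1,L_2,\dots$ run periodically through the $M$ coordinate subspaces of dimension $k+1$. Fix a multiple $N$ of $M$ and put $\delta=N^{-1/3}$.

Given unit vectors $\xi_j\in L_j$ for $j\le N$, start from $w_0=0$, $S_0=I$ and define
$$v_j=\frac{\delta S_{j-1}\xi_j}{\sqrt{1+\delta^2\xi_j^\top S_{j-1}\xi_j}},\qquad w_j=w_{j-1}+v_j,\qquad S_j=S_{j-1}-v_jv_j^\top .$$
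By the Sherman–Morrison formula, $S_j^{-1}=S_{j-1}^{-1}+\delta^2\xi_j\xi_j^\top$. Thus $0\prec S_j\preceq I$ and $|v_j|\le\delta$.

*The rank.* Let the columns of $U$ be $k+1$ leading orthonormal eigenvectors of $S_N$, and let $\sigma_{k+1}(S_N)$ be the smallest of their eigenvalues. By the Cauchy–Binet formula, some $(k+1)\times(k+1)$ submatrix of $U$ has squared determinant at least $1/M$. Its singular values are at most $1$, so each is at least $M^{-1/2}$. Consequently $|U^\top\xi_j|^2\ge1/M$ at least once in every period. Therefore
$$\frac{k+1}{\sigma_{k+1}(S_N)}\ \ge\ \operatorname{tr}(U^\top S_N^{-1}U)\ \ge\ \frac{N\delta^2}{M^2}=\frac{N^{1/3}}{M^2}.\tag{6}$$

*The mixture.* Consider the binary tree of depth $N$. To each internal node $\omega\in\{\pm1\}^{j-1}$ assign a unit vector $u_\omega\in L_j$. A leaf $\varepsilon\in\{\pm1\}^N$ determines the vectors $\xi_j=\varepsilon_ju_{\varepsilon_1\dots\varepsilon_{j-1}}$, and hence a pair $(w_N,S_N)$. Let $\lambda_N$ be the law of this pair for a uniformly random leaf.

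Fix $z\in\mathbb R^d$ and put $\chi_j=\exp(i\langle z,w_j\rangle-z^\top S_jz/2)$. Given the earlier signs, $v_j$ is a fixed vector times $\varepsilon_j$, so
$$E[\chi_j\mid\varepsilon_1,\dots,\varepsilon_{j-1}]=\chi_{j-1}\cos\langle z,v_j\rangle\,e^{\langle z,v_j\rangle^2/2}=\chi_{j-1}\big(1+O_z(\delta^4)\big).$$
Since $|\chi_j|\le1$ and $w_j$ is a martingale, we have, uniformly over assignments $u$,
$$E\chi_N=e^{-|z|^2/2}+O_z(N^{-1/3}),\qquad E|w_N|^2=E\operatorname{tr}(I-S_N)\le d.\tag{7}$$

*Equalizing $\Phi$.* This step is Gromov's argument. There are $n=2^N-1$ internal nodes, so the assignments form the closed manifold $\mathcal U=(\mathbb S^k)^n$. Let $Z_\omega(u)\in\mathbb R^k$ be the sum of $\Phi(w_N,S_N)$ over the leaves below the child $(\omega,+1)$, minus the corresponding sum below $(\omega,-1)$. This defines a continuous map $Z:\mathcal U\to(\mathbb R^k)^n$.

Let $\Gamma$ be the automorphism group of the rooted tree. An element $\gamma$ is specified by arbitrary signs $\eta_\omega$ through $\gamma(\omega,\pm1)=(\gamma\omega,\pm\eta_\omega)$, so $|\Gamma|=2^n$. Let $\Gamma$ act on both $\mathcal U$ and $(\mathbb R^k)^n$ by $(\gamma u)_{\gamma\omega}=\eta_\omega u_\omega$. The action on $\mathcal U$ is free, because a node of least depth with $\eta_\omega=-1$ is fixed and its vector is negated. The leaf $\gamma\varepsilon$ under $\gamma u$ has the same sequence $(\xi_j)$ as the leaf $\varepsilon$ under $u$. Hence $Z$ is equivariant.

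Equivariant maps are sections of a vector bundle of rank $kn$ over the closed $kn$-manifold $\mathcal U/\Gamma$. The map that deletes the last of the $k+1$ coordinates of each $u_\omega$ is equivariant. It has $2^n$ zeros, all nondegenerate, and they form one orbit. The bundle thus has Euler number $1$ modulo $2$, so every continuous section has a zero. Choose $u$ with $Z(u)=0$. The sum of $\Phi$ below each child is then half the sum below its parent, so $\Phi$ has the same value $c_N$ at all leaves.

*The limit.* By (7), the measures $\lambda_N$ are tight. Some leaf has $|w_N|^2\le d$, so the $c_N$ are bounded. Along a subsequence, $\lambda_N\to\lambda$ and $c_N\to c$. By (6) and (7), $\lambda$ is a $k$-localization. Integrating the bounded continuous function $\min(1,|\Phi-c|)$ shows that $\Phi=c$ almost surely. ∎

### 3.2. Integrability

Call a function $h$ on a Euclidean space *moderate* if $|h(x)|\le C(1+|x|^2)+h_0(x)$ for some constant $C$ and some $h_0\in L^2(dx)$. A moderate function is square-integrable under every nondegenerate Gaussian. By dominated convergence, its mean depends continuously on the parameters of that Gaussian.

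**Lemma 2.** *If $J_\theta(s)>-\infty$, then $s$ is moderate. Moreover, every $s\in\mathcal T_k$ has a representation (1), with $f=g$ when $s\in\mathcal S_k$, such that:*

- *if $s$ is moderate, so are $f,g,a,b$;*
- *if $s\in L^1(Q)$, then $f,g,a,b\in L^1(\mu)$.*

*Proof.* Since $\log u\le\sqrt u$,
$$\theta s\le\sqrt{Qe^{\theta s}}-\log Q,\qquad -ts\le\sqrt{Pe^{-ts}}-\log P .$$
When $J_\theta(s)>-\infty$, both square roots are in $L^2$. This proves the first claim.

Suppose $\langle v,f\rangle$ or $\langle v,g\rangle$ is a.e. constant for a unit vector $v$. Project both encoders onto $v^\perp$ and absorb the removed term in $a$ or $b$. This preserves the property $f=g$. Repeating, we reach a dimension $k'\le k$ in which $1,f_1,\dots,f_{k'}$ are linearly independent modulo null sets, and so are $1,g_1,\dots,g_{k'}$.

The second family remains independent on the set $\{y:|y|+|g(y)|+|b(y)|\le n\}$ for large $n$. Its dual basis in $L^2$ of that set consists of bounded functions $\varphi_0,\dots,\varphi_{k'}$ with bounded support. Up to additive constants,
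$$a(x)=\int s(x,y)\varphi_0(y)\,dy,\qquad f_j(x)=\int s(x,y)\varphi_j(y)\,dy .$$
The two conclusions for $f,a$ follow from Cauchy–Schwarz and Fubini's theorem, respectively. The same argument applies to $g,b$. Finally, pad the encoders with zeros. ∎

In proving Theorem 1 we may assume $J_\theta(s)>-\infty$. Both $P$ and $Q$ are invariant under exchanging the points. By Cauchy–Schwarz, replacing $s$ by $(s(x,y)+s(y,x))/2$ increases $J_\theta$, strictly unless $s$ is already symmetric. It therefore suffices to treat
$$s(x,y)=\langle f(x),f(y)\rangle+a(x)+a(y),\qquad f,a\text{ moderate}.\tag{8}$$

### 3.3. Equal leading correlations

*Proof of Theorem 1 when $\rho_1=\dots=\rho_k=\rho>0$.* Rescale the coordinates so that under $P$
$$x=m+\zeta,\qquad y=m+\zeta',$$
with independent $\zeta,\zeta'\sim N(0,I)$ and $m\sim N(0,\Lambda)$, where $\Lambda=D(I-D)^{-1}$. The largest eigenvalue of $\Lambda$ is $\kappa=\rho/(1-\rho)$.

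*Decomposition.* For $p=(w,S)$ with $0\preceq S\preceq\Lambda$, let $P_p$ be the law of the pair when $m\sim N(w,S)$. Its marginal is $\mu_p=N(w,I+S)$. Its canonical correlations are $\eta_i=\sigma_i/(1+\sigma_i)\le\rho$, where $\sigma_i$ are the eigenvalues of $S$. Put $Q_p=\mu_p\otimes\mu_p$, and let $R_p\propto P_p^\theta Q_p^t$. By Section 2.2, $R_p$ is a nondegenerate Gaussian with canonical correlations $r(\eta_i)$. Call its common marginal $\nu_p$.

Apply Lemma 1 to $N(0,\Lambda)$ and the continuous map $\Phi(p)=E_{\nu_p}f$. We obtain $\lambda$ and $c$ with
$$P=\int P_p\,d\lambda,\qquad \mu=\int\mu_p\,d\lambda,\qquad E_{\nu_p}f=c\quad\lambda\text{-a.s.},$$
and almost surely at most $k$ of the $\eta_i$ are nonzero. Replacing $(f,a)$ by $(f-c,\ a+\langle c,f\rangle-|c|^2/2)$ leaves $s$ unchanged, so we take $c=0$. Write $r_*=r(\rho)$ and
$$\psi=a+\frac{r_*}{2}|f|^2 .$$

*A bound on each piece.* Since $f$ is centered under $\nu_p$, Gebelein's inequality gives $E_{R_p}s\le2E_{\nu_p}\psi$. Gibbs' inequality then yields
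$$\log E_{P_p}e^{-ts}\ \ge\ -tE_{R_p}s-D_{kl}[R_p\|P_p]\ \ge\ -2tE_{\nu_p}\psi-D_{kl}[R_p\|P_p],\tag{9}$$
$$\log E_{\mu_p}e^{\theta\psi}\ \ge\ \theta E_{\nu_p}\psi-D_{kl}[\nu_p\|\mu_p].\tag{10}$$
Multiply (9) by $\theta$ and (10) by $2t$, and add. The terms containing $\psi$ cancel on the right. To evaluate the divergences, use
$$\theta D_{kl}[R_p\|P_p]+tD_{kl}[R_p\|Q_p]=\sum_iC_\theta(\eta_i),$$
$$D_{kl}[R_p\|Q_p]=2D_{kl}[\nu_p\|\mu_p]+\sum_i\mathcal I(r(\eta_i)).$$
The right side of the sum is thus $-\sum_iK(\eta_i)$, where
$$K(\eta)=C_\theta(\eta)-t\,\mathcal I(r(\eta))=\frac{1+t}2\log(1-t^2\eta^2)-t\log(1-t\eta^2).$$
The last equality uses $1-r(\eta)^2=(1-\eta^2)(1-t^2\eta^2)/(1-t\eta^2)^2$. We have $K(0)=0$ and
$$\frac{dK}{d(\eta^2)}=t^2\Big[\frac1{1-t\eta^2}-\frac{(1+t)/2}{1-t^2\eta^2}\Big]>0 .$$
Hence, for $\lambda$-almost every $p$,
$$\theta\log E_{P_p}e^{-ts}+2t\log E_{\mu_p}e^{\theta\psi}\ \ge\ -\sum_iK(\eta_i)\ \ge\ -kK(\rho).\tag{11}$$

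*Independent pairs.* We claim that
$$E_Qe^{\theta s}\ge(1-r_*^2)^{k/2}\big(E_\mu e^{\theta\psi}\big)^2.\tag{12}$$
This elementary estimate is closely related, through entropic transport duality, to the self-coupling inequality of Zou et al. (2026). To prove it, let $z\sim N(0,I_k)$ and define
$$F(z)=E_\mu\exp\Big(\theta a(x)+\sqrt\theta\,\langle f(x),z\rangle-\frac\theta2|f(x)|^2\Big).$$
Let $G$ be the density of $N(0,(1+r_*)I_k)$ with respect to $N(0,I_k)$. Gaussian integration and Tonelli's theorem give
$$E_zF^2=E_Qe^{\theta s},\qquad E_zFG=E_\mu e^{\theta\psi},\qquad E_zG^2=(1-r_*^2)^{-k/2}.$$
So (12) is the Cauchy–Schwarz inequality. In particular, $E_\mu e^{\theta\psi}$ is finite.

Now integrate (11) over $\lambda$, use the concavity of the logarithm, and apply (12):
$$-J_\theta(s)\ \ge\ \theta\log E_Pe^{-ts}+2t\log E_\mu e^{\theta\psi}-tk\,\mathcal I(r_*)\ \ge\ -kK(\rho)-tk\,\mathcal I(r_*)=-kC_\theta(\rho).$$

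*Equality.* If equality holds, then (9) and (11) are equalities for almost every $p$. From (11), $S=\kappa\Pi_V$, where $\Pi_V$ is the orthogonal projection onto a $k$-dimensional subspace $V$. Since $S\preceq\Lambda\preceq\kappa I$, this subspace lies in the leading eigenspace of $\Lambda$. Let $\ell_V$ be the corresponding FLD score.

Equality in (9) gives $e^{-ts}\propto R_p/P_p\propto(P_p/Q_p)^{-t}$. Therefore
$$s(x,y)=\ell_V(x-w,y-w)+\text{const}.$$
The quadratic part of $\ell_V$ is nondegenerate on $V\times V$. Thus $s$ determines both $V$ and $\Pi_Vw$, and these are $\lambda$-almost surely constant. As $\int w\,d\lambda=0$, we get $\Pi_Vw=0$ and $s=\ell_V+\text{const}$. ∎

### 3.4. An arbitrary spectrum

*Proof of Theorem 1 in general.* Put $h=s-\ell$. Substitution in (2) gives
$$J_\theta(s)=\sum_{i\le d}C_\theta(\rho_i)-\Delta_R(h),\qquad \Delta_R(h)=\theta\log E_Re^{-th}+t\log E_Re^{\theta h}.\tag{13}$$
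We must show that $\Delta_R(h)\ge\sum_{i>k}C_\theta(\rho_i)$. By Jensen's inequality $\Delta_R(h)\ge0$, with equality only for constant $h$. This settles the case $\rho_k=0$, in which $\ell_k=\ell$.

Suppose $\rho_k>0$. Consider a second problem with correlations $\rho_i'=\min(\rho_i,\rho_k)$, likelihood ratio $\ell'$ and intermediate law $R'$. Section 3.3 applies to it. Rescale the coordinates of each problem so that $R$ and $R'$ have standard normal marginals. Their correlations are $r_i=r(\rho_i)$ and $r_i'=r(\rho_i')$.

Since $R\propto e^{\theta\ell}Q$ and $Q$ is a product, the part of $\ell$ involving both points is now $\theta^{-1}\sum_iB(r_i)x_iy_i$. The same holds for $\ell'$ with $r_i'$.

Let $T=\{i:\rho_i>\rho_k\}$. For $i\in T$ define positive numbers by
$$\beta_i^2=\frac{B(r_i')}{B(r_i)},\qquad \gamma_i^2=r_i-\beta_i^2r_i',\qquad \delta_i^2=1-r_i-\beta_i^2(1-r_i').$$
The second expression is positive because $\beta_i<1$ and $r_i'<r_i$. The third is positive because $(1-r)B(r)=r/(1+r)$ is strictly increasing. For $i\notin T$ put $\beta_i=1$ and $\gamma_i=\delta_i=0$.

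Draw $(x,y)\sim R'$ and independent standard normal vectors $m,\zeta,\zeta'$. Set
$$\tilde x_i=\beta_ix_i+\gamma_im_i+\delta_i\zeta_i,\qquad \tilde y_i=\beta_iy_i+\gamma_im_i+\delta_i\zeta_i'.$$
Since $\beta_i^2+\gamma_i^2+\delta_i^2=1$ and $\beta_i^2r_i'+\gamma_i^2=r_i$, the pair $(\tilde x,\tilde y)$ has law $R$. Define
$$h_m(x,y)=E_{\zeta,\zeta'}\,h(\tilde x,\tilde y),\qquad f_m(x)=E_\zeta f(\tilde x).$$
These expectations exist almost surely by (8). As $\zeta$ and $\zeta'$ are independent, the part of $\ell'+h_m$ involving both points is
$$\langle f_m(x),f_m(y)\rangle+\theta^{-1}\sum_i\big(B(r_i')-\beta_i^2B(r_i)\big)x_iy_i=\langle f_m(x),f_m(y)\rangle .$$
Hence $\ell'+h_m\in\mathcal S_k$ for almost every $m$. Section 3.3 and (13) give
$$\Delta_{R'}(h_m)\ge\sum_{i>k}C_\theta(\rho_i).\tag{14}$$
For $\tau\in\{\theta,-t\}$, two applications of Jensen's inequality show that
$$\log E_Re^{\tau h}\ \ge\ \log E_mE_{R'}e^{\tau h_m}\ \ge\ E_m\log E_{R'}e^{\tau h_m}.\tag{15}$$
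Thus $\Delta_R(h)\ge E_m\Delta_{R'}(h_m)$, and (5) follows.

Suppose equality holds. The first inequality in (15) then forces $h(\tilde x,\tilde y)=h_m(x,y)$ almost surely. Given $(x,y,m)$, the coordinates of $\tilde x,\tilde y$ in $T$ have an everywhere positive joint density, and the other coordinates are fixed. So $h$ does not depend on the coordinates in $T$, and $h_m=h$ for almost every $m$.

Equality in (14) and Section 3.3 give $h=\ell'_V-\ell'+\text{const}$ for an FLD score $\ell'_V$ of the second problem. This function can be independent of the coordinates in $T$ only if $V$ contains those coordinate axes. Outside $T$ the two problems coincide. After a rotation of the coordinates with $\rho_i=\rho_k$, we therefore have $h=\ell_k-\ell+\text{const}$. Hence $s=\ell_k+\text{const}$. ∎

### 3.5. Two different encoders

The counterpart of $J_\theta/\theta$ at $\theta=0$ is the Donsker–Varadhan functional for $D_{kl}[Q\|P]$. At this endpoint the encoder need not be shared.

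**Theorem 2.** *For every $s\in\mathcal T_k\cap L^1(Q)$,*
$$-E_Qs-\log E_Pe^{-s}\le\sum_{i\le k}\mathcal L(\rho_i),\tag{16}$$
*and $\ell_k$ attains equality.*

*Proof.* Attainment is immediate. For the bound, work in canonical coordinates and assume $E_Pe^{-s}<\infty$. By Lemma 2, after changing $s$ on a null set, (1) holds everywhere with $f,g,a,b\in L^1(\mu)$.

For $p=(w,S)$ with $0\preceq S\preceq I$, now put
$$\mu_p=N(w,S),\qquad \nu_p=N(Dw,\ I-D^2+DSD).$$
Under any $k$-localization $\lambda$ of $N(0,I)$, both families average to $\mu$. Write $\Phi_h(p)=E_{\nu_p}h$. Then $\int|\Phi_h|\,d\lambda\le\|h\|_{L^1(\mu)}$. For bounded $h$, the function $\Phi_h$ is bounded and continuous.

Choose bounded $g_n\to g$ in $L^1(\mu)$. Lemma 1 gives localizations $\lambda_n$ under which $\Phi_{g_n}$ is constant, necessarily equal to $E_\mu g_n$. Pass to a weakly convergent subsequence, with limit $\lambda$. For fixed $j$,
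$$\int|\Phi_{g_j}-E_\mu g|\,d\lambda=\lim_n\int|\Phi_{g_j}-E_\mu g|\,d\lambda_n\le\|g_j-g\|_{L^1(\mu)} .$$
Letting $j\to\infty$ shows that $\Phi_g=E_\mu g$ holds $\lambda$-almost surely.

Let $\pi=\int\mu_p\otimes\nu_p\,d\lambda$. The law $P$ is the $\lambda$-mixture of the laws obtained by drawing $x\sim\mu_p$ and then $y\sim N(Dx,I-D^2)$. Put $H=D(I-D^2)^{-1/2}$. Joint convexity of relative entropy gives
$$\begin{aligned}D_{kl}[\pi\|P]&\le\int E_{x\sim\mu_p}D_{kl}\big[\nu_p\,\|\,N(Dx,I-D^2)\big]\,d\lambda\\&=\int\Big[\operatorname{tr}(HSH)-\frac12\log\det(I+HSH)\Big]d\lambda\ \le\ \sum_{i\le k}\mathcal L(\rho_i).\end{aligned}$$
For the last step, $HSH$ has rank at most $k$ and satisfies $HSH\preceq H^2$. Its $i$-th eigenvalue is therefore at most $\rho_i^2/(1-\rho_i^2)$, and $u-\frac12\log(1+u)$ is increasing.

Gibbs' inequality, applied to truncations of the negative part of $s$, shows that this part is $\pi$-integrable. We may thus integrate piece by piece:
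$$E_\pi s=\int\big[\langle E_{\mu_p}f,E_\mu g\rangle+E_{\mu_p}a+E_{\nu_p}b\big]d\lambda=E_Qs .$$
Finally, $\log E_Pe^{-s}\ge-E_\pi s-D_{kl}[\pi\|P]$, which gives (16). ∎

The class $\mathcal T_k$ is invariant under separate changes of coordinates in $x$ and $y$. Theorem 2 therefore holds for every nondegenerate Gaussian pair, with $\rho_i$ its canonical correlations.

## 4. Relation to other criteria

We first translate Theorem 1 into a statement about error probabilities, and then return to the expected margin.

### 4.1. The error exponents

Suppose $n$ independent pairs are all drawn from $P$ or all from $Q$, and we decide by the sign of their total score. Ties count as errors, and a threshold proportional to $n$ can be absorbed in $s$. By Cramér's theorem, which needs no moment assumption in this form (Cerf & Petit, 2011), the two error exponents are
$$\mathcal E_0(s)=-\lim_n\frac1n\log Q^{\otimes n}\Big(\sum_js(x_j,y_j)\ge0\Big)=\sup_{u\ge0}\big(-\log E_Qe^{us}\big),$$
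$$\mathcal E_1(s)=-\lim_n\frac1n\log P^{\otimes n}\Big(\sum_js(x_j,y_j)\le0\Big)=\sup_{v\ge0}\big(-\log E_Pe^{-vs}\big).$$

**Corollary 1.** *If $s\in\mathcal S_k$ has both exponents positive, there is a threshold $\tau$ such that*
$$\mathcal E_0(s)\le\mathcal E_0(\ell_k-\tau)\quad\text{and}\quad\mathcal E_1(s)\le\mathcal E_1(\ell_k-\tau).$$

*Proof.* Let $P_k,Q_k$ be the laws after FLD projection. For $\phi\in[0,1]$ let $R^\phi\propto P_k^\phi Q_k^{1-\phi}$, and put
$$F_0(\phi)=D_{kl}[R^\phi\|Q_k],\qquad F_1(\phi)=D_{kl}[R^\phi\|P_k].$$

Suppose that $\mathcal E_0(s)>F_0(\phi)$ and $\mathcal E_1(s)>F_1(\phi)$ for some $\phi$. Choose $u,v>0$ witnessing these inequalities, and put $\theta=u/(u+v)$. Then
$$J_\theta((u+v)s)>\theta F_1(\phi)+(1-\theta)F_0(\phi)=\sum_{i\le k}C_\theta(\rho_i)+D_{kl}[R^\phi\|R^\theta].$$
Since $(u+v)s\in\mathcal S_k$, this contradicts Theorem 1.

The closed sets $\{\phi:\mathcal E_j(s)\le F_j(\phi)\}$, $j=0,1$, therefore cover $[0,1]$. Neither is the whole interval, because $F_0(0)=F_1(1)=0$. By connectedness they share a point $\phi$. Put $\tau=E_{R^\phi}\ell_k$. Taking $u=\phi$ and $v=1-\phi$ in the two suprema gives $\mathcal E_j(\ell_k-\tau)\ge F_j(\phi)$ for $j=0,1$. ∎

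### 4.2. The margin limit

Call a score *normalized* if $E_Qe^s\le1$ and $E_Pe^{-s}\le1$. These are the Kraft inequalities that allow $s$ to be read as a gain in coding length. The log-likelihood ratio of any projection satisfies both with equality.

**Corollary 2.** *For every $\alpha\in[0,1]$ and every normalized $s\in\mathcal S_k$,*
$$\alpha E_Ps-(1-\alpha)E_Qs\le\sum_{i\le k}\big[\alpha\,\mathcal I(\rho_i)+(1-\alpha)\mathcal L(\rho_i)\big],\tag{17}$$
*with equality for $s=\ell_k$.*

*Proof.* Normalization and Jensen's inequality give $E_Qe^{\theta s}\le1$ and $E_Pe^{-ts}\le1$. By Lemma 2, $s$ is moderate, and hence integrable under $P$ and $Q$. Theorem 2 gives $-E_Qs\le\sum_{i\le k}\mathcal L(\rho_i)$. Theorem 1 gives
$$-\frac\theta t\log E_Pe^{-ts}\le\frac1t\sum_{i\le k}C_\theta(\rho_i).$$
As $t\to0$, the right side tends to $\sum_{i\le k}\mathcal I(\rho_i)$. The left side tends to $E_Ps$ by dominated convergence, since $-s\le(e^{-ts}-1)/t\le e^{-s}-1$. ∎

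When $s$ is the coding similarity after a linear projection, the left side of (17) is exactly the objective in Theorem 1 of Bar-Hillel and Weinshall (2007). Their theorem is the restriction of Corollary 2 to these scores.

## 5. Summary

For Gaussian pairs, coding similarity on the FLD subspace is the best score obtainable from any shared $k$-dimensional embedding with an inner product and pointwise biases. This holds at every Chernoff order, with no other maximizers up to a constant, and it gives dominance along the whole error-exponent curve. For the margin of dissimilar pairs, FLD is optimal even among scores with two different encoders.

These are population results. We make no claim about two different encoders when $\theta>0$, or about the logistic and zero-one losses on a single pair.

## References

Akopyan, A., & Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. *arXiv:1808.07350*.

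Bansal, P., Kavis, A., & Sanghavi, S. (2025). Understanding contrastive learning via Gaussian mixture models. *Proc. NeurIPS*.

Baptista, R., Stuart, A., & Tran, S. (2025). A mathematical perspective on contrastive learning. *arXiv:2505.24134*.

Bar-Hillel, A., & Weinshall, D. (2007). Learning distance function by coding similarity. *Proc. ICML*.

Birrell, J., Dupuis, P., Katsoulakis, M., Rey-Bellet, L., & Wang, J. (2021). Variational representations and neural network estimation of Rényi divergences. *SIAM J. Mathematics of Data Science*, *3*.

Cerf, R., & Petit, P. (2011). A short proof of Cramér's theorem in $\mathbb R$. *American Mathematical Monthly*, *118*.

Chen, B., & Kortje, J. (2024). Divergence maximizing linear projection for supervised dimension reduction. *arXiv:2408.05827*.

Chopra, S., Hadsell, R., & LeCun, Y. (2005). Learning a similarity metric discriminatively, with application to face verification. *Proc. CVPR*.

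Dwivedi, A., Wang, S., & Tajer, A. (2022). Discriminant analysis under f-divergence measures. *Entropy*, *24*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, *23*.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*, *21*.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, *13*.

Gulati, P., Abdelaleem, E., Sederberg, A., & Nemenman, I. (2026). Mutual information and task-relevant latent dimensionality. *arXiv:2602.08105*.

Han, Z., Matthes, S., & Shen, H. (2026). Provable subspace identification of nonlinear multi-view CCA. *arXiv:2602.23785*.

Klartag, B. (2017). Convex geometry and waist inequalities. *Geometric and Functional Analysis*, *27*.

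Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geometric Analysis*, *28*.

Klindt, D., LeCun, Y., & Balestriero, R. (2026). When does LeJEPA learn a world model? *arXiv:2605.26379*.

Tsur, D., Goldfeld, Z., & Greenewald, K. (2023). Max-sliced mutual information. *arXiv:2309.16200*.

Zou, J., Chen, J., Özgür, A., & Wang, J. (2026). A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. *arXiv:2610.25041*.
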